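# Constraint-Enforcing Global Linearization of a Multicopter with Unbounded Positive Thrust

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a dynamic change of variables turns a constrained system into an unconstrained, controllable *linear* system that covers every safe state. For a multicopter in a box, with no upper bound on thrust or moment, such a transformation is given in closed form and without additional inputs. Every input to the linear system keeps the vehicle in the box with strictly positive total thrust, so the zero-thrust singularity of the standard linearization disappears. For integrator chains, an open convex constraint can be removed in this way if and only if the constrained system is controllable in arbitrarily short time. An open connected constraint can also be removed if it contains an equilibrium and tolerates small, arbitrarily fast vibrations in a basis of directions. This existence result uses five auxiliary inputs and loses no trajectory. It extends the multicopter result to polyhedral velocity bounds, for which a change of time is necessary. An upper bound on thrust cannot be removed even with a change of time.

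***keywords:*** state constraints, dynamic feedback linearization, differential flatness, multicopter.

## I. Introduction

Multicopters often fly near walls and people, where position and velocity limits must hold at all times. Barrier functions [2], [3] enforce such limits within a particular nonlinear control law. An alternative is to transform the constraints away before the controller is designed. Saturation functions do this for constraints with a well-defined vector relative degree [4], and state augmentation is combined with feedback linearization in [5]. Portella Delgado and Goel [1] send the position and velocity bounds of a bicopter to infinity and then apply backstepping. Their transformed system is nonlinear, however, and their controller is undefined at zero thrust, which the design does not exclude.

The same singularity limits exact linearization. A multicopter is differentially flat [6], [7], but its standard linear coordinates must avoid free fall, so an arbitrary linear controller cannot be used. Chang and Eun [8] build thrust positivity into a dynamic extension and linearize the quadcopter chart by chart. Covering singularities with several flat outputs is studied in [9], and practical tracking through free fall is obtained in [10].

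This paper asks for the strongest form of the transformation sought in [1]. The closed loop should be a single controllable linear system on a whole vector space. All of its trajectories should be safe, and every safe state of the vehicle should occur. Any linear controller is then safe by construction.

There are four main contributions. Theorem 1 gives such a linearization in closed form for a bicopter or quadcopter in a box, with positive unbounded thrust and no velocity bound. Theorem 2 shows that an open convex constraint on an integrator chain can be removed exactly when it leaves the system controllable in arbitrarily short time. Theorem 3 removes every open connected constraint that contains an equilibrium and satisfies a local vibration condition. It reproduces *all* admissible trajectories, but it uses five auxiliary inputs and gives no closed formula. Theorem 4 classifies the bounds on a multicopter: position constraints and a lower thrust bound below the weight can be removed, polyhedral velocity bounds require a change of time, and an upper thrust bound cannot be removed. As in [1], the moment is unconstrained and no bounds are placed on individual rotors.

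Several ideas are borrowed. Time scaling for linearization is due to Sampei and Furuta [11], and the highest-derivative argument in Proposition IV.5 is that of the ruled-manifold criterion [12]. Positive minimal times under state constraints are studied in [13]. The shears in Section III imitate holomorphic automorphisms [14]. Theorem 3 is modeled on Gromov's flexibility arguments and composed sprays [15] and on Forstnerič's surjections onto Oka manifolds [16]. The proofs do not rely on results from these works.

The remainder of the paper proceeds as follows. Section II gives the dynamics and the objective. Section III presents the closed-form linearization and its stability analysis. Section IV treats general constraints. Section V works out the example of [1], and Section VI concludes.

## II. Multicopter Dynamics

Let $d=2$ for a bicopter and $d=3$ for a quadcopter. The position $p\in\mathbb R^d$ and attitude $R\in SO(d)$ satisfy

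$$m\ddot p=FRe_d-mge_d, \tag{1}$$

where $F$ is the total thrust and $e_d$ points up. For $d=2$, $R$ is the rotation by $\theta$ and $J\ddot\theta=M$. For $d=3$, $\dot R=R\omega^\times$ and $J\dot\omega+\omega\times J\omega=M$. Define

$$f\triangleq\ddot p+ge_d. \tag{2}$$

Any curve $p$ with $f\ne0$ is a motion of the vehicle, with $F=m|f|$ and $Re_d=f/|f|$.

All curves are smooth and defined on open intervals. The $k$-jet of a curve is $j^kp\triangleq(p,\dot p,\dots,p^{(k)})$, an element of $\mathcal J^k(\mathbb R^d)\triangleq(\mathbb R^d)^{k+1}$. For $F>0$, the jet $j^3p$ is a coordinate system for the extended bicopter state $(p,\dot p,\theta,\dot\theta,F,\dot F)$ of [1], with $\theta$ taken modulo $2\pi$. For the quadcopter, it determines everything except yaw and yaw rate. The safe set is

$$\mathcal S\triangleq\{j^3p:\ p\in\mathcal P,\ \dot p\in\mathcal V,\ F_-<m|f|<F_+\}. \tag{3}$$

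Here $\mathcal P$ is nonempty, open, and connected, $\mathcal V$ is an open convex polyhedron containing $0$ (possibly $\mathbb R^d$), and $0\le F_-<mg<F_+\le\infty$.

More generally, a *constraint* is a nonempty open set $\Omega\subset\mathcal J^k(\mathbb R^d)$, for any $k$ and $d$. A curve is $\Omega$-*admissible* if its $k$-jet stays in $\Omega$. A *differential operator* is a map $y\mapsto\Phi(j^ry)$, where $r$ is finite and $\Phi$ is smooth and time independent.

**Definition 1.** An open set $\mathcal D\subset\mathcal J^r(\mathbb R^N)$ is *free* if there are differential operators $\Phi$ and $\Psi$ that, on every open interval, are mutually inverse bijections between all curves $y$ in $\mathbb R^N$ and the $\mathcal D$-admissible curves. The curve $y$ is the *flat output*.

**Definition 2.** A constraint $\Omega\subset\mathcal J^k(\mathbb R^d)$ is *globally linearizable with $a$ auxiliary inputs* if it is exactly the projection of a free set $\mathcal D\subset\mathcal J^r(\mathbb R^{d+a})$, $r\ge k$. The projection keeps the $k$-jet of the first $d$ components. The linearization is *lossless* if every $\Omega$-admissible curve consists of the first $d$ components of a $\mathcal D$-admissible curve on the same interval.

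Note that, unlike in ordinary flatness, no value of $y$ or of its derivatives is forbidden. Integrator chains driving $y$ therefore form an unconstrained linear system. The objective is to decide which constraints are globally linearizable.

Call $\Omega$ *instantly controllable* if, for every $T>0$, any two jets in $\Omega$ are joined in time $T$ by an admissible curve.

**Proposition II.1.** *A globally linearizable constraint is instantly controllable.*

*Proof.* Lift the two jets to $\mathcal D$, and realize them by curves near $t=0$ and $t=T$. Apply $\Psi$, choose a curve $y$ that agrees with the two results near these times, and apply $\Phi$. ∎

## III. Singularity-Free Safe Linearization

In this section, $\mathcal P=\prod_{i=1}^d(0,L_i)$, $\mathcal V=\mathbb R^d$, $F_-=0$, and $F_+=\infty$. A free set that excludes $f=0$ is constructed first. Two invertible shears then spread it over all safe states.

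### A. State Transformation

Define $\varrho\triangleq p_1^2/p_d$ and

$$y_1\triangleq\log\varrho,\qquad B_1\triangleq\frac1{L_d},\qquad B_2\triangleq\frac{e^{y_1}}{L_1^2},\qquad B_3\triangleq\frac{\ddot y_1+\dot y_1^2}{g}. \tag{4}$$

Let $\mathcal D_0$ be the set of $2$-jets with $p\in\mathcal P$ and $1/p_d>B_3$. On $\mathcal D_0$, define

$$y_d\triangleq\sum_{i=1}^3\log\Big(\frac1{p_d}-B_i\Big),\qquad y_i\triangleq\sigma_i(p_i)\quad(1<i<d), \tag{5}$$

where $\sigma_i(s)\triangleq\operatorname{atanh}(2s/L_i-1)$.

**Proposition III.1.** *The set $\mathcal D_0$ is free, with flat output (4), (5). A $2$-jet with $p\in\mathcal P$ belongs to $\mathcal D_0$ if and only if*

$$\varrho f_d-2p_1f_1>2\Big(\dot p_1-\frac{p_1}{p_d}\dot p_d\Big)^2. \tag{6}$$

*In particular, $f\neq0$ on $\mathcal D_0$, and every constant curve in $\mathcal P$ is $\mathcal D_0$-admissible.*

*Proof.* For $p_1,p_d>0$, the conditions $p_d<L_d$ and $p_1<L_1$ are equivalent to $1/p_d>B_1$ and $1/p_d>B_2$. The $B_i$ depend only on $j^2y_1$. The map $\zeta\mapsto\sum_i\log(\zeta-B_i)$ has positive derivative and takes $(\max_iB_i,\infty)$ onto $\mathbb R$. Hence (5) has a unique solution $\zeta=1/p_d$ in this interval, and it is smooth in $(j^2y_1,y_d)$. Together with $p_1=(e^{y_1}p_d)^{1/2}$ and $p_i=\sigma_i^{-1}(y_i)$, this inverts (4), (5) for every curve $y$.

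Next, $B_3=\ddot\varrho/(g\varrho)$ and

$$\ddot\varrho=\frac{2p_1}{p_d}\ddot p_1-\frac{\varrho}{p_d}\ddot p_d+\frac2{p_d}\Big(\dot p_1-\frac{p_1}{p_d}\dot p_d\Big)^2. \tag{7}$$

Substituting (7) into $g\varrho-p_d\ddot\varrho>0$ yields (6). ∎

Inequality (6) allows only half of the thrust directions. To recover the others, fix $\epsilon>0$, write $p_i\oplus c\triangleq\sigma_i^{-1}(\sigma_i(p_i)+\epsilon c)$, and define in succession

$$\hat p_d\triangleq p_d\oplus\sum_{i<d}\ddot p_i^{\,3},\qquad \hat p_1\triangleq p_1\oplus\big(\ddot{\hat p}_d+g\big)^3, \tag{8}$$

with $\hat p_i\triangleq p_i$ for $1<i<d$. Let $\hat f\triangleq\ddot{\hat p}+ge_d$.

**Proposition III.2.** *The map $p\mapsto\hat p$ is a bijection of the curves in $\mathcal P$, and its inverse is a differential operator. Moreover, $f(t)=0$ if and only if $\hat f(t)=0$.*

*Proof.* Each step in (8) shifts one coordinate by a function of the jets of the others, so it is undone by the opposite shift.

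Consider the first step at a time $t$. If $f_i(t)\ne0$ for some $i<d$, then the thrust is nonzero both before and after the step, since $p_i$ is unchanged. Otherwise, the shift $\sum_{i<d}f_i^3$ vanishes at $t$ together with its first two derivatives, so the whole $2$-jet at $t$ is unchanged. The same argument, with $\hat f_d$ in place of the $f_i$, applies to the second step. ∎

**Theorem 1.** *Let $\mathcal P$ be a bounded open box, $\mathcal V=\mathbb R^d$, $F_-=0$, and $F_+=\infty$. Then $\mathcal S$ is globally linearizable without auxiliary inputs. A flat output is obtained by applying (4), (5) to the curve $\hat p$ in (8).*

*Proof.* By Propositions III.1 and III.2, the set $\mathcal D\triangleq\{j^6p:\ p\in\mathcal P,\ j^2\hat p\in\mathcal D_0\}$ is free and projects into $\mathcal S$. It remains to extend an arbitrary $j^3p\in\mathcal S$ to a jet in $\mathcal D$.

First, the higher derivatives of $p_1,\dots,p_{d-1}$ can be chosen so that $\hat f_d\ne0$. Indeed, if $f_i=0$ for all $i<d$, then $\hat f_d=f_d\ne0$. If $f_i\ne0$ for some $i<d$, then $\hat f_d$ is affine in $p_i^{(4)}$, and the slope is a positive multiple of $f_i^2$.

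This choice fixes $j^3\hat p_d$, and hence $\hat p$ and $\dot{\hat p}$, while $p_d^{(4)}$ remains free. Now $\hat p_d^{(4)}$ is affine in $p_d^{(4)}$ with positive slope. In turn, $\hat f_1$ is affine in $\hat p_d^{(4)}$, and the slope is a positive multiple of $\hat f_d^{\,2}$. Letting $p_d^{(4)}\to-\infty$ thus sends $\hat f_1\to-\infty$ and leaves the other terms of (6) unchanged. Therefore, $j^2\hat p\in\mathcal D_0$ when $p_d^{(4)}$ is sufficiently negative. ∎

### B. Controller Synthesis

For the bicopter, consider the linear system

$$y_1^{(10)}=w_1,\qquad y_2^{(8)}=w_2,\qquad Y\triangleq(j^9y_1,j^7y_2)\in\mathbb R^{18}. \tag{9}$$

Replace, in this order, $j^7y_2$ by $j^7\hat p_2$, then $j^5y_1$ by $j^5\hat p_1$, then $j^5\hat p_1$ by $j^5p_1$, and finally $j^3\hat p_2$ by $j^3p_2$. By (4), (5), and (8), each replacement is a diffeomorphism onto an open set. The resulting coordinates are equivalent to the plant state $x\triangleq(p,\dot p,\theta,\dot\theta)$ together with

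$$x_{\rm c}\triangleq\big(F,\dot F,\ p_1^{(4)},p_1^{(5)},\ \hat p_2^{(4)},\dots,\hat p_2^{(7)},\ y_1^{(6)},\dots,y_1^{(9)}\big)\in\mathbb R^{12}. \tag{10}$$

Let $\mathcal X$ be the open set of pairs $(x,x_{\rm c})$ obtained in this way. Along (9), $\dot x_{\rm c}$ and $M=J\ddot\theta$ are smooth functions of $(Y,w)$, and hence of $(x,x_{\rm c},w)$. These functions define a dynamic feedback on $\mathcal X$, and the closed loop is diffeomorphic to (9) on all of $\mathbb R^{18}$.

For the quadcopter, the same replacements apply to $Y\triangleq(j^9y_1,j^5y_2,j^7y_3)$. The direction $f/|f|$ depends only on the vector $Y^-$ obtained by deleting the highest derivative of each chain. Since $Y^-$ ranges over a vector space, there is a smooth $R_0(Y^-)\in SO(3)$ with $R_0e_3=f/|f|$. Set $R=R_0\exp(\psi e_3^\times)$ and $\ddot\psi=w_4$, where the controller stores $\psi\in\mathbb R$, and append $(\psi,\dot\psi)$ to $Y$. This gives a linear system of order $26$ with four inputs, in which every yaw angle and yaw rate occurs.

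### C. Stability Analysis

**Corollary 1.** *Under the assumptions of Theorem 1, every plant state with $p\in\mathcal P$, whatever its velocity, attitude, and angular velocity, admits a controller initial state with the following properties.*

1. *For every smooth input $w$, the solution exists for all $t\geq0$ and satisfies $p(t)\in\mathcal P$ and $F(t)>0$.*
2. *For every $p_*\in\mathcal P$, hover at $p_*$ corresponds to an equilibrium $Y_*$ of the linear system. Every stabilizing linear feedback $w=-G(Y-Y_*)$ makes this equilibrium asymptotically stable, and the vehicle converges to it exponentially.*

*Proof.* By Theorem 1, the plant state, extended by any $F>0$ and $\dot F$, comes from some $Y$. Linear systems have no finite escape, and every $Y$ gives a point of $\mathcal S$. By (8) and Proposition III.1, a constant curve $p_*$ has a constant flat output. Finally, $Y\to Y_*$ exponentially, and the physical state is a smooth function of $Y$. ∎

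**Remark 1.** The controller initial state cannot depend continuously on the plant state everywhere, since $SO(d)$ is not contractible. The choice is made once, and the controller is smooth thereafter.

## IV. Linearization of General Constraints

### A. Convex Constraints

The following extension of the $\operatorname{atanh}$ map is used throughout this section.

**Proposition IV.1.** *Let $\mathcal M$ be an open subset of a Euclidean space, and let $\mathcal O\subset\mathcal M\times\mathbb R$ be open, with every fiber a nonempty interval. Then there is a diffeomorphism $\mathcal M\times\mathbb R\to\mathcal O$ of the form $(X,s)\mapsto(X,\zeta(X,s))$.*

*Proof.* A partition of unity gives a smooth section $z_0(X)$ of $\mathcal O$. Choose a smooth positive function $\rho$ on $\mathcal O$ that is bounded by $1$ and by the distance to the complement of $\mathcal O$. The vector field $\rho\,\partial_z$ is complete and has no zeros. Let $\zeta(X,s)$ be its time-$s$ flow from $z_0(X)$. ∎

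**Theorem 2.** *For a convex constraint $\Omega\subset\mathcal J^k(\mathbb R^d)$, the following are equivalent: (i) $\Omega$ is globally linearizable; (ii) $\Omega$ is instantly controllable; (iii) $\Omega$ is itself free.*

*Proof.* Only (ii)⇒(iii) remains to be shown. Consider, more generally, the system

$$\dot x-Ax\in B,\qquad x\in\mathcal C, \tag{11}$$

where $A$ is a linear map of a finite-dimensional space $E$, $B\subset E$ is a subspace, and $\mathcal C$ is nonempty, open, and convex. The theorem is the case in which $A$ is the shift on $\mathcal J^k(\mathbb R^d)$ and $B$ is the last block. We show that, if (11) is instantly controllable, then differential operators identify its trajectories with all curves in $\mathbb R^{\dim B}$. The proof is by induction on $\dim E$, and the case $E=0$ is trivial.

For $0\ne b\in B$, let $\pi$ be the projection onto $E/\mathbb Rb$, let $\iota$ be a linear section of $\pi$, and write $x=\iota\bar x+sb$. The dynamics become

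$$\dot{\bar x}-\pi A\iota\bar x-s\,\pi Ab\in\pi B. \tag{12}$$

*Case 1: some $0\neq b\in B$ has $Ab\in B$.* Then $s$ drops out of (12), and $\bar x$ solves a system of the form (11) with subspace $\pi B$ and constraint $\pi\mathcal C$. Proposition IV.1 replaces $s$ by an unconstrained variable.

*Case 2: some $b\in B$ has $Ab\notin B$ and $\mathcal C+\mathbb Rb=\mathcal C$.* Then $\bar x$ solves a system of the form (11) with subspace $\pi B\oplus\mathbb R\pi Ab$ and constraint $\pi\mathcal C$. Conversely, each such $\bar x$ comes from a unique $x$, since (12) determines $s$ as a linear function of $(\bar x,\dot{\bar x})$.

In both cases the reduced system inherits instant controllability, and the induction hypothesis applies.

*Case 3: neither case occurs.* Then $A$ induces an injection $B\to E/B$, so $E/B\ne0$. Also, $\mathcal C$ is not invariant along any line in $B$. Since $\mathcal C$ is an intersection of open half-spaces, the linear functionals that are bounded below on $\mathcal C$ separate the points of $B$. Choose $\dim B$ of them that are independent on $B$, and let $w$ be the vector of their values. With $\xi\triangleq x+B$, (11) gives $\dot\xi=A_1\xi+B_1w$, where $B_1$ is injective.

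Choose a covector $\ell\ne0$ with $\ell B_1=(1,\dots,1)$. For small $t$, the entries of $\ell e^{-tA_1}B_1$ lie in $[0,2]$. Since the entries of $w$ are bounded below, there is a constant $C$ such that every trajectory satisfies

$$\ell e^{-TA_1}\xi(T)\ge\ell\xi(0)-CT$$

for small $T$. Letting $T\to0$ with fixed endpoints shows that $\ell\xi$ is constant on $\mathcal C$. This contradicts openness, so Case 3 does not occur. ∎

### B. Nonconvex Constraints

**Definition 3.** A curve $\gamma:\mathbb R\to\mathbb R^d$ with $\gamma(0)=0$ is *tolerated* on an open set $U\subset\Omega$ if, for every smooth real function $s$,

$$j^kp(t)\in U\ \Longrightarrow\ j^k(p+\gamma\circ s)(t)\in\Omega.$$

A *patch* is such a set $U$ together with tolerated curves $\gamma_1,\dots,\gamma_d$ whose derivatives at $0$ are linearly independent. The constraint $\Omega$ is *tolerant* if it is covered by patches.

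The curves may be very short, so the vibration $\gamma\circ s$ is small but arbitrarily fast. For each patch, the map $\Gamma(s)\triangleq\sum_i\gamma_i(s_i)$ is a diffeomorphism from an open cube $Q$ centered at $0$ onto a neighborhood of $0$.

In the next two propositions, $\Omega$ is tolerant and connected, and it contains the jet of a constant curve $p_*$. Fix a countable cover by patches. A *move* replaces an admissible curve $q$ by $q+\alpha\circ s$, where $\alpha$ is one of the curves of a patch $U$ in the cover, $s\in C_c^\infty(\mathbb R)$, and $j^kq\in U$ on $\operatorname{supp}s$. Note that the result of a move is admissible.

**Proposition IV.2.** *Let $p$ be admissible on an open interval $I$. Then there are moves $q_l=q_{l-1}+\alpha_l\circ s_l$, $l\geq1$, starting from $q_0=p_*$ on $\mathbb R$, such that each compact subset of $I$ meets only finitely many of the sets $\operatorname{supp}s_l$, and*

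$$p=p_*+\sum_{l\ge1}\alpha_l\circ s_l\quad\text{on }I. \tag{13}$$

*Proof.* *Step 1: Splicing.* Let $c$ be a curve whose jets on a compact time window lie in a compact subset $Z$ of a patch. Let $h$ be a curve with small $k$-jet on the window, and set $s\triangleq\Gamma^{-1}(h)$. Let $\beta_1,\dots,\beta_d$ rise from $0$ to $1$ on disjoint closed intervals inside the window. Then

$$c+\sum_i\gamma_i(\beta_is_i) \tag{14}$$

equals $c$ near the start of the window and $c+h$ near its end. Near any time, at most one $\beta_i$ is nonconstant. The other terms keep the jet in the patch, and the remaining term is tolerated. Hence (14) is admissible. The required smallness of $j^kh$ depends on $Z$ and the patch, but not on the length of the window.

*Step 2: Deformations.* Let $q^\sigma$, with $\sigma$ in a compact interval, be a smooth family of admissible curves on $\mathbb R$ that is independent of $\sigma$ outside a compact set $E$. We claim that finitely many moves supported in $E$ lead from the first curve to the last.

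The jets $j^kq^\sigma(t)$, $t\in E$, form a compact set. Choose $\rho>0$ so that the $2\rho$-ball about each of them lies in one of finitely many patches. Choose a finite partition of unity $\{\chi\}$ on $E$ so fine that each $j^kq^\sigma$ varies by less than $\rho$ on each $E\cap\operatorname{supp}\chi$. For $\sigma'$ near $\sigma$, write each $\chi\,(q^{\sigma'}-q^\sigma)$ as $\sum_i\gamma_i(s_i)$ in the corresponding patch, and add these terms one at a time. If $|\sigma'-\sigma|$ is below a uniform threshold, all partial sums have jets within $\rho$ of $j^kq^\sigma$, so each addition is a move. This proves the claim.

*Step 3: Extension.* Suppose that $q$ is admissible on $\mathbb R$, equals $p_*$ outside a compact set, and equals $c$ on $[t_1,t_2]$. Suppose that $c$ is admissible on a neighborhood of $[t_1,t_3]$, where $t_1<t_2<t_3$. For small $\delta\in(0,t_2-t_1)$ and $0\le\sigma\le2\delta$, define

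$$q^\sigma(t)\triangleq\begin{cases}q(t),&t\le t_2-\delta,\\ c(t),&t_2-\delta\le t\le t_2+\sigma-\delta,\\ \text{the splice from }c(t)\text{ to }c(t-\sigma),&t_2+\sigma-\delta\le t\le t_2+\sigma,\\ q(t-\sigma),&t\ge t_2+\sigma.\end{cases}$$

The splice uses a single patch, and the $\beta_i$ are translated with $\sigma$. This family satisfies the assumptions of Step 2, with $q^0=q$ and $q^{2\delta}=c$ on $[t_1,t_2+\delta]$. By compactness and Step 1, the same $\delta$ works with $t_2$ replaced by any point of $[t_2,t_3]$. Hence finitely many moves supported in $[t_2-\delta,\infty)$ make $q$ equal to $c$ on $[t_1,t_3]$. Extension to the left is symmetric.

*Step 4: Exhaustion.* Fix $t_0\in I$, and join the jet of $p_*$ to $j^kp(t_0)$ by a path in $\Omega$. Choose closely spaced jets on this path and curves $c_0=p_*,c_1,\dots,c_N=p$ having these jets at $t_0$. Splice consecutive curves in successive short windows just before $t_0$. The result is an admissible curve that first equals $p_*$ and then equals $p$ near $t_0$. Step 3, applied to this curve and $q=p_*$, produces a curve equal to $p$ near $t_0$.

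Finally, apply Step 3 with $c=p$ alternately to the right and to the left, along compact intervals exhausting $I$ and with $\delta\to0$. The supports of the moves eventually leave each compact subset of $I$, which gives (13). ∎

The next step stores a dense set of such sequences in one smooth function. Fix a countable set $\mathcal F\subset C_c^\infty(\mathbb R)$ such that each $s\in C_c^\infty(\mathbb R)$ is a $C^k$ limit of members of $\mathcal F$ supported in any given neighborhood of $\operatorname{supp}s$. Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Consider sums

$$\widetilde W(t,z)=\sum_{l\ge1}\alpha_l\big(\beta(z-l)\,\tilde s_l(t)\big),\qquad\tilde s_l\in\mathcal F, \tag{15}$$

where each $\alpha_l$ is a curve of a patch in the cover. As $z$ increases, the terms are switched on one at a time.

**Proposition IV.3.** *There is a smooth map $W:\mathbb R^4\times\mathbb R\to\mathbb R^d$, vanishing for $z\le1$, with the following property. If the supports of the $\tilde s_l$ in (15) are locally finite on an open interval $I$, then there is a curve $\eta:I\to\mathbb R^4$ with $\eta_1(t)=t$ such that $W(\bar\eta,z)=\widetilde W(\bar\eta_1,z)$ for all $z$ and all $\bar\eta$ in a neighborhood of $\eta(I)$.*

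*Proof.* Enumerate the finite sums of the form (15) as $W_1,W_2,\dots$. Let $\chi$ be smooth, equal to $1$ near $0$, and supported in $(-1/2,1/2)$. Define

$$V(b,t,z)\triangleq\sum_i\chi(b-i)W_i(t,z),$$

$$W(\eta,z)\triangleq(1-\beta(\eta_4))V(\eta_2,\eta_1,z)+\beta(\eta_4)V(\eta_3,\eta_1,z).$$

Cover $I$ by a two-sided sequence of relatively compact open intervals in which only consecutive intervals have intersecting closures. On each interval, $\widetilde W$ equals some $W_i$. Store this index in $\eta_2$ on the even intervals and in $\eta_3$ on the odd intervals. Switch $\eta_4$ between $0$ and $1$ inside the overlaps. Change $\eta_2$ only while $\eta_4=1$, and change $\eta_3$ only while $\eta_4=0$. ∎

**Theorem 3.** *Let $\Omega\subset\mathcal J^k(\mathbb R^d)$ be a connected tolerant constraint that contains the jet of a constant curve $p_*$. Then $\Omega$ has a lossless global linearization with five auxiliary inputs.*

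*Proof.* *The free set.* Let $\Gamma$ and $Q$ belong to a patch $U_*$ containing the jet of $p_*$. Choose smooth functions $\mu_1,\dots,\mu_d:\mathbb R\to(0,1]$ that equal $1$ for $z\ge0$ and tend to $0$ as $z\to-\infty$, such that at most one of them is nonconstant near any $z$. Such functions are obtained by halving them in turn on disjoint intervals. Write $\mu(z)\xi\triangleq(\mu_1(z)\xi_1,\dots,\mu_d(z)\xi_d)$, and consider

$$p=p_*+\Gamma(\mu(z)\xi)+W(\eta,z),\qquad(\xi,\eta,z)\in\mathbb R^d\times\mathbb R^4\times\mathbb R. \tag{16}$$

Let $X\triangleq(j^k\xi,j^k\eta)$. Let $\mathcal G$ be the interior of the set of pairs $(X,z)$ for which $\mu(z)\xi\in Q$ and (16) gives $j^kp\in\Omega$ *for all values of* $\dot z,\dots,z^{(k)}$. There is $\rho>0$ such that

$$z<1\ \text{ and }\ \mu_i(z)|j^k\xi_i|<\rho\ \text{ for all } i\quad\Longrightarrow\quad(X,z)\in\mathcal G. \tag{17}$$

Indeed, $W$ vanishes there, and all but one of the terms $\gamma_i(\mu_i(z)\xi_i)$ are locally independent of $z$. These terms keep the jet in $U_*$, and the remaining term is tolerated.

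Define

$$\mathcal O\triangleq\{(X,z):\ (X,\bar z)\in\mathcal G\text{ for all }\bar z\le z\}.$$

By (17), each bounded set of values of $X$ has a common half-line $(-\infty,z_0]$ on which $(X,z)\in\mathcal G$. Together with compactness of the remaining segment of $z$, this shows that $\mathcal O$ is open and that its fibers are nonempty intervals. By Proposition IV.1, the condition $(X,z)\in\mathcal O$ is equivalent to $z=\zeta(X,y_0)$ for a unique $y_0\in\mathbb R$.

Whenever $p-p_*-W(\eta,z)\in\Gamma(Q)$, equation (16) determines $\xi$ smoothly from $(p,\eta,z)$. Let $\mathcal D$ be the open set of $k$-jets of $(p,\eta,z)$ for which this holds and $(X,z)\in\mathcal O$. Then $\mathcal D$ is free, with flat output $(\xi,\eta,y_0)$, and it projects into $\Omega$.

*Lifting a trajectory.* Let $p$ be admissible on $I$, and take the moves of Proposition IV.2, with patches $U_l$. Choose a compact neighborhood $E_l$ of $\operatorname{supp}s_l$, within distance $1/l$ of it, and $\epsilon_l>0$ such that the closed $\epsilon_l$-neighborhood of $j^kq_{l-1}(E_l)$ lies in $U_l$. Choose $\tilde s_l\in\mathcal F$ supported in $E_l$ such that $h_l\triangleq\alpha_l\circ s_l-\alpha_l\circ\tilde s_l$ satisfies

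$$\sup|j^kh_l|\le2^{-l}\min(\epsilon_0,\dots,\epsilon_l).$$

Here $\epsilon_0$ is so small that $\xi\triangleq\Gamma^{-1}(\sum_lh_l)$ is defined and $|j^k\xi_i|<\rho$ for all $i$. All these sums are locally finite on $I$. On $I$, define

$$c_l\triangleq p_*+\Gamma(\xi)+\sum_{i\le l}\alpha_i\circ\tilde s_i=q_l+\sum_{i>l}h_i.$$

Then $j^kc_{l-1}\in U_l$ on $E_l\cap I$. The curve $c_0$ is admissible by (17) with $z=0$, so every $c_l$ is admissible by induction.

Take $\eta$ from Proposition IV.3, and fix $t\in I$. We claim that $(X(t),z)\in\mathcal G$ for every $z$. For $z<1$, this follows from (17). Otherwise, $z\in(l-1/3,l+4/3)$ for some $l\ge1$. Near the point in question, (16) then reads

$$p=\Big[p_*+\Gamma(\xi)+\sum_{i<l}\alpha_i(\tilde s_i(\eta_1))\Big]+\alpha_l\big(\beta(z-l)\tilde s_l(\eta_1)\big).$$

The jet of the bracket is a continuous function of $X$ alone, and its value at $X(t)$ is $j^kc_{l-1}(t)$. If $t\in\operatorname{supp}\tilde s_l$, this jet lies in $U_l$ and the last term is tolerated. If not, this jet lies in $\Omega$ and the last term vanishes identically nearby. Both conclusions persist under small changes of $(X,z)$, which proves the claim.

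Finally, choose a smooth function $z(t)$ with $z(t)\ge l+1$ on $I\cap\operatorname{supp}\tilde s_l$ for every $l$. By (13), the right-hand side of (16) is the given curve $p$, and $(p,\eta,z)$ is $\mathcal D$-admissible. Every jet in $\Omega$ belongs to some admissible curve, so $\mathcal D$ projects onto $\Omega$. ∎

**Corollary 2.** *Let $k\ge1$, let $\mathcal P\subset\mathbb R^d$ be nonempty, open, and connected, and let $K\subset\mathbb R^d$ be nonempty, closed, and convex, with $0\notin K$. The constraint $p\in\mathcal P$, $p^{(k)}\notin K$ is globally linearizable if and only if $K$ contains no affine hyperplane. In that case, it has a lossless linearization with five auxiliary inputs.*

*Proof.* Suppose that $K$ contains the hyperplane $n\cdot x=c$. Then $n\cdot p^{(k)}-c$ keeps its sign along each admissible curve, so the constraint is not instantly controllable, and Proposition II.1 applies.

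Now suppose that $K$ contains no hyperplane. For $x\notin K$, choose $n$ with $n\cdot x>\sup_{\bar x\in K}n\cdot\bar x$. Some vector $\tilde n$ not parallel to $n$ defines a functional that is bounded above on $K$, since otherwise $K$ would be a union of hyperplanes. For small $\epsilon>0$, the vector $n+\epsilon\tilde n$ also strictly separates $x$ from $K$.

The orthogonal complements of these two vectors span $\mathbb R^d$. If $T$ lies in either complement, then $s\mapsto\delta\tanh(s)T$ is tolerated near a given jet with $p^{(k)}=x$, provided that $\delta$ is small. Hence the constraint is tolerant. It is also connected, because each $x\notin K$ lies in two nonparallel half-spaces that miss $K$, and nonparallel half-spaces intersect. Theorem 3 now applies. ∎

**Remark 2.** Auxiliary inputs are necessary for a lossless linearization of the set $\mathcal S$ in Theorem 1. Without them, $\mathcal S$ would itself be free. Applying $\Psi$ to Taylor polynomials would then factor the identity map of $\mathcal S$ through a vector space, although the set $f\ne0$ is not contractible.

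### C. Velocity and Thrust Bounds

Write $\mathcal V=\{v:\ell_i(v)>0\text{ for all }i\}$, where $\ell_i(v)\triangleq1-\nu_i\cdot v$. Define a new time $\tau$ by

$$dt=\lambda(\dot p)\,d\tau,\qquad\lambda(v)\triangleq1+\sum_i\frac1{\ell_i(v)}, \tag{18}$$

and let a prime denote $d/d\tau$. Note that $\lambda=1$ if $\mathcal V=\mathbb R^d$.

The map $v\mapsto u\triangleq\lambda(v)v$ preserves rays. Since $\lambda+v\cdot\nabla\lambda=1+\sum_i\ell_i^{-2}>0$, it is increasing on each ray and has a nonsingular Jacobian. It is also unbounded on each ray, so it is a diffeomorphism $\mathcal V\to\mathbb R^d$. Differentiation yields

$$p'=u,\qquad p''=\lambda^2\big(\ddot p+(b\cdot\ddot p)\,u\big),\qquad b\triangleq\nabla\lambda/\lambda^2. \tag{19}$$

Moreover, $|b|\le\max_i|\nu_i|$. Since $\lambda$ is bounded near $v=0$ and equals $|u|/|v|$ elsewhere, $\lambda\le C(1+|u|)$ for some constant $C$.

In the new time, the velocity bound holds automatically. The bound $F>F_-$ becomes $p''\notin K(p')$, where $K(u)$ is the image of the ball $K\triangleq\{x:m|x+ge_d|\le F_-\}$ under the invertible linear map in (19).

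**Proposition IV.4.** *The constraint $p\in\mathcal P$, $p''\notin K(p')$ is tolerant.*

*Proof.* The support function of $K(u)$ is continuous and satisfies

$$H(n,u)=\lambda^2\max_{x\in K}\big(n\cdot x+(n\cdot u)(b\cdot x)\big)\le C'(1+|u|^2)(|n|+|n\cdot u|). \tag{20}$$

Fix an admissible jet $(p_0,u_0,w_0)$. Choose a unit vector $n$ with $n\cdot w_0>H(n,u_0)$ and a unit vector $T\perp n$. Such vectors $n$ form a nonempty open subset of the sphere, so the possible vectors $T$ span $\mathbb R^d$.

Consider the parabola $\gamma(s)\triangleq sT+\tfrac12\kappa s^2n$, and set $T_s\triangleq T+\kappa sn$ and $n_s\triangleq n-\kappa sT$. Then $n_s\cdot T_s=0$ and $n_s\cdot n=1$. Adding $\gamma\circ s$ changes the velocity $u$ to $u+s'T_s$ and the acceleration $w$ to $w+s''T_s+\kappa s'^2n$. Taking the inner product with $n_s$ shows that the thrust bound holds if

$$\kappa s'^2>\Delta\triangleq H(n_s,u+s'T_s)-n_s\cdot w. \tag{21}$$

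Note that $\Delta$ depends only on $(\kappa s,u,w,s')$. By continuity, there is $\epsilon>0$ such that $\Delta<0$ whenever $|\kappa s|$, $|u-u_0|$, $|w-w_0|$, and $|s'|$ are at most $\epsilon$. Since $n_s\cdot(u+s'T_s)=n_s\cdot u$, the first three of these bounds and (20) give $\Delta\le C''(1+s'^2)$ for all $s'$, with $C''$ independent of $\kappa$. Hence (21) holds for all $s'$ once $\kappa>C''(1+\epsilon^{-2})$.

Finally, take $\delta<\epsilon/\kappa$ so small that the position stays in $\mathcal P$. Then $s\mapsto\gamma(\delta\tanh s)$ is tolerated near the given jet. ∎

**Proposition IV.5.** *Let $p=\Phi[y]$ and $\Lambda[y]>0$ be differential operators in $\tau$ that are defined for all curves $y$, and let $dt=\Lambda\,d\tau$. If a fixed vector $n$ and a constant $c$ satisfy $n\cdot\ddot p>-c$ for all $y$, then $n\cdot\Phi$ is constant.*

*Proof.* Define $x\triangleq n\cdot p$, $v\triangleq x'/\Lambda$, and $\mathcal E\triangleq v^2/2+cx$. Then $x'=\Lambda v$ and $\mathcal E'=\Lambda(\ddot x+c)v$ both have the sign of $v$.

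Suppose that $x$ and $v$ depend only on $j^ry$. For fixed $j^ry$, the functions $x'$ and $\mathcal E'$ are affine in $y^{(r+1)}$ and have constant sign. Their slopes $\partial x/\partial y^{(r)}$ and $\partial\mathcal E/\partial y^{(r)}$ therefore vanish. Thus $x$ and $v^2$ are independent of $y^{(r)}$, and by continuity so is $v$. Descending on $r$ shows that $x$ is constant. ∎

**Theorem 4.** *Consider the multicopter (1) with the safe set (3).*

1. *In physical time, $\mathcal S$ is globally linearizable if and only if $\mathcal V=\mathbb R^d$ and $F_+=\infty$.*
2. *If $F_+=\infty$, then, in the time (18), $\mathcal S$ has a lossless global linearization with five auxiliary inputs.*
3. *If $F_+<\infty$, then no change of time helps. Whenever operators $\Phi$ and $\Lambda$ as in Proposition IV.5 produce only safe motions, $\Phi$ is constant.*

*Proof.* For statement 2, the constraint of Proposition IV.4 is diffeomorphic to $\mathcal P\times\mathcal V\times(\mathbb R^d\setminus K)$, which is connected. It contains the jets of constant curves because $F_-<mg$. Appending the unconstrained third derivative preserves these properties and tolerance, so Theorem 3 applies.

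Taking $\mathcal V=\mathbb R^d$ gives sufficiency in statement 1. Necessity follows from Proposition II.1, since a bound on velocity or acceleration rules out instant controllability. Statement 3 follows from Proposition IV.5 with $n=e_1,\dots,e_d$. ∎

**Remark 3.** Theorem 3 yields a dynamic feedback as in Section III-B. Take $Y=(j^{2k}\xi,j^{2k}\eta,j^ky_0)$, replace $j^ky_0$ by $j^kz$, and then replace $j^k\xi$ by $j^kp$. The point $p_*$ lifts to the equilibrium $\xi=0$, $\eta=0$, $z=0$. Since $\lambda\ge1$, $t\to\infty$ as $\tau\to\infty$. Thus, when $F_+=\infty$, a linear feedback in $Y$ brings every safe state, with a suitable controller initial state, to hover at a prescribed $p_*$ without leaving $\mathcal S$.

**Remark 4.** Suppose that $\mathcal V=\mathbb R^d$, $F_-=0$, and $F_+=\infty$, and require in addition that the tilt be less than $\bar\theta\le\pi$. This constraint is globally linearizable if and only if $\bar\theta>\pi/2$. In that case, the forbidden accelerations form a convex cone containing no hyperplane, and Corollary 2 applies. Otherwise, $\ddot p_d>-g$, and Proposition IV.5 applies.

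## V. Example

Theorem 4 gives no closed formula in the presence of velocity bounds. This section gives one that covers an open set containing every hover state. Consider the bicopter of [1], for which $L_1=14$, $L_2=10$, and $|v_1|,|v_2|<0.5$. Then

$$\lambda=1+\frac{2}{1-4v_1^2}+\frac{2}{1-4v_2^2},\qquad|b|\le2.$$

Define $y_1\triangleq\log(p_1^2/p_2)$ and $y_2\triangleq\sum_{i=1}^6\log(1/p_2-B_i)$, where

$$B_1=\frac1{10},\quad B_2=\frac{e^{y_1}}{196},\quad B_{3,4}=\pm2y_1',\quad B_{5,6}=\frac{y_1''+y_1'^2}{g}\pm2y_1'.$$

As in Proposition III.1, the set on which $p_1>0$ and $1/p_2>\max_iB_i$ is free. It lies over the box and contains the jets of all constant curves in the box.

Suppose that $f=0$ at some point of this set. Then (19) gives $p''=-g\lambda^2(e_2+b_2u)$. Using (7) in the time $\tau$, together with $\lambda\ge1$ and $1/p_2>2|y_1'|$, yields

$$\frac{y_1''+y_1'^2}{g}\ge\lambda^2\Big(\frac1{p_2}-b_2y_1'\Big)\ge\frac1{p_2}-2|y_1'|,$$

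which contradicts $1/p_2>\max(B_5,B_6)$.

Consequently, the closed loop in the time $\tau$ is $y_1^{(6)}=w_1$, $y_2^{(4)}=w_2$ on all of $\mathbb R^{10}$. Every input respects the position bounds, the velocity bounds, and $F>0$. The controller has two more states than that of [1] and no auxiliary inputs.

## VI. Conclusions

This paper showed that a multicopter in a box with unbounded positive thrust can be turned, in closed form, into an unconstrained controllable linear system that covers every safe state. It also characterized the convex constraints and the convex keep-out sets that can be removed in this way. With auxiliary inputs and a change of time, polyhedral velocity bounds can be included without losing any trajectory, whereas an upper thrust bound can never be included. It remains open whether every safe state can be covered under velocity bounds without auxiliary inputs, and how many auxiliary inputs a lossless linearization needs. The conditioning of the transformations and their robustness to model error were not examined.
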